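# On Clustering Heavy-Tailed Mixtures at the Optimal Separation, Without a Slope Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

We study mixtures of $k$ distributions in $\mathbb R^d$ whose coordinates are independent, symmetric and unimodal, with tails at most of order $(R/t)^p$ at distance $t$ from the center. For every fixed $p>0$, we give a polynomial-time algorithm that correctly clusters all but an $\varepsilon$ fraction of the sample once the centers are $C_pR\,k^{1/(p+1)}\varepsilon^{-1/p}$ apart. The mixing weights and the directions between centers are arbitrary, and the sample size is nearly linear in $d$. Up to the constant, this separation is necessary even when the mixture is known.

For $p=1$ the threshold is $\Theta(R\sqrt k/\varepsilon)$. Dasgupta, Hopcroft, Kleinberg and Sandler handled this class at separation $Rk^{5/2}\sqrt{\log k}/\varepsilon^2$, in time exponential in $d$ and $k$.

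## 1. Introduction

A mixture is specified by distributions $D_1,\dots,D_k$ on $\mathbb R^d$ and positive weights $w_1,\dots,w_k$ summing to one. Each sample point has a hidden label, equal to $i$ with probability $w_i$, and is drawn from the corresponding $D_i$. A division of the sample into $k$ groups has *error at most $\varepsilon$* if, after the groups are renamed, it agrees with the labels on all but an $\varepsilon$ fraction of the points.

Dasgupta, Hopcroft, Kleinberg and Sandler [3, Theorem 3.7] proved that small error is achievable for symmetric unimodal product distributions, even without finite means. Their theorem offers two alternative hypotheses. The first includes a *slope condition*, which requires the difference between any two centers to be spread over many coordinates. The second allows arbitrary directions, and assumes tails of order $R/t$ and separation $\Omega(Rk^{5/2}\sqrt{\log k}/\varepsilon^2)$. In both cases the error is $\varepsilon/w_{\min}$ and the time is exponential in $d$ and $k$.

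Chaudhuri and Rao [2] obtained polynomial time, again under a condition of slope type. Later results that allow arbitrary directions make other assumptions. With covariances bounded by $\sigma^2I$ and equal weights, separation of order $\sigma\sqrt k$ is necessary and sufficient [5, 6]. Certifiably bounded higher moments lower the exponent of $k$ [7, 9], and translates of a Poincaré distribution can be handled at polylogarithmic separation [10]. Kalavasis, Kothari, Li and Zampetakis [8] estimate centers without separation or variance assumptions, for translates of one known distribution whose characteristic function decays polynomially. Cauchy coordinates satisfy none of these hypotheses. We know of no published improvement of the second alternative of [3], which is our subject.

**The Present Work: The Threshold for Arbitrary Directions.** We determine the required separation up to a constant factor, jointly in $k$ and $\varepsilon$ and for every tail exponent, and we attain it in polynomial time.

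**Notation.** Components are indexed by $i,j$ and coordinates by $\ell$. We fix $p>0$ and put
$$a=\frac p{p+1},\qquad b=\frac1{p+1}.$$
The letters $C,c$ denote positive constants that depend only on $p$ and may change between occurrences. Throughout, $k\ge2$ and $\varepsilon,\delta\in(0,1/2)$. Running times count operations on real numbers.

**Separation Conditions.** Distances are measured in units of the following scale parameter.

**Definition 1** *A distribution on $\mathbb R^d$ belongs to $\mathcal F_p(R)$, with center $\mu$, if its coordinates are independent, each $x_\ell$ has a density that is a non-increasing function of $|x_\ell-\mu_\ell|$, and*
$$\Pr[\,|x_\ell-\mu_\ell|\ge\alpha R\,]\le\frac1{2\alpha^p}\qquad\text{for all }\alpha\ge1.$$

For $p=1$ this is the class of [3, equation (4)]. The densities are unknown and may vary with both the component and the coordinate.

**Overview of Results.** Our main result, Theorem 3.3, achieves error $\varepsilon$ in polynomial time for every mixture from $\mathcal F_p(R)$ with
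$$\|\mu_i-\mu_j\|_2\ \ge\ C\,R\,k^{1/(p+1)}\varepsilon^{-1/p}\qquad(i\ne j).\tag{1}$$
Theorem 4.1 shows that (1) is optimal up to the constant. For $p=1$ the comparison is as follows.

| | Separation | Error | Time | Sample size |
|---|---|---|---|---|
| [3] | $Rk^{5/2}\sqrt{\log k}/\varepsilon^2$ | $\varepsilon/w_{\min}$ | exponential in $d,k$ | $\tilde O(dk/w_{\min})$ for fixed $\varepsilon$ |
| Theorem 3.3 | $R\sqrt k/\varepsilon$ (optimal) | $\varepsilon$ | polynomial | $\tilde O(d)\,\mathrm{poly}(k/\varepsilon)$ |

Our sample size does not depend on the weights, but it has a higher degree in $k$. The degrees of our polynomials are large and depend on $p$.

The theorem also has content at finite variance. A symmetric unimodal product distribution with coordinate variances at most $\sigma^2$ lies in $\mathcal F_2(\sqrt2\sigma)$. Separation $O(\sigma k^{1/3}/\sqrt\varepsilon)$ therefore suffices, below the $\sigma\sqrt k$ threshold for general bounded covariance when $\varepsilon$ is fixed.

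To see where the exponent comes from, take Cauchy noise and centers $0,\Delta\mathbf e_1,\dots,\Delta\mathbf e_{k-1}$. A point has about $k/\Delta$ coordinates of size $\Delta$ by chance, which suggests that $\Delta$ must exceed $k$. But a chance outlier lands within $r$ of the *value* $\Delta$ with probability only about $r/\Delta^2$, while a coordinate centered at $\Delta$ misses that window with probability about $1/r$. Balancing $kr/\Delta^2$ against $1/r$ gives error $\sqrt k/\Delta$.

Our main contribution, in Section 2, is to learn such narrow windows from unlabeled data and apply them adaptively with no logarithmic loss. This locates the center of most points in the $L_\infty$ norm. Section 3 separates centers that are close in $L_\infty$ but far apart in $L_2$.

Several ingredients come from earlier work. Treating large single-coordinate differences separately goes back to [3], and mapping each coordinate to a bounded range goes back to [2]. Appendix A adapts the difference-of-pairs filter and common-neighbor step of Diakonikolas, Kane, Karmalkar, Pensia and Pittas [4]. Tensor tests on pairs of points also appear in [10], and $L_1$-constrained semidefinite programs are standard in sparse estimation [1].

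## 2. Locating the center of a point

Rescale so that $R=1$, and fix an integer $\Delta\ge1$. A centered coordinate $Z$ satisfies $\Pr[|Z|\ge t]\le t^{-p}$ for all $t>0$. Its density $f$ is at least $f(t)$ on $[t/2,t]$, so $f(t)\le2^pt^{-p-1}$.

In this section only, we round all sample coordinates down to integers, and we write $\nu_i$ for $\mu_i$ rounded down. There is then a constant $A=A(p)\ge1$ such that, for $x\sim D_i$, $z\ne\nu_{i\ell}$ and $\rho>0$,
$$\Pr[x_\ell=z]\le A|z-\nu_{i\ell}|^{-p-1},\qquad \Pr[|x_\ell-\nu_{i\ell}|>\rho]\le A\rho^{-p}.\tag{2}$$
Set
$$\Gamma=e/b,\qquad \beta=\Gamma^{-1/b}k^{-a/2},\qquad \theta=2^{p+1}(A+1)\Delta^{-p-1},\qquad \tau=\Delta^{-p-1}/k .$$
Note that $\beta<1/2$. Let $\hat P(E)$ be the fraction of a training sample $S_0$ that lies in $E$. Let $\hat P_i(E)$ be the fraction that lies in $E$ and has label $i$. A *slab* is a set $\{x:x_\ell=z\}$.

Given a point $y$, the algorithm grows a set $F$ of coordinates on which it trusts $y$. It estimates the other coordinates from the training points that resemble $y$ on $F$. All choices are made by a fixed rule.

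**Algorithm 1**

*Input:* Training sample $S_0$ and a point $y$.

*Output:* An estimate $m(y)$ of the center of $y$'s component.

*Description:* Start with $F=\emptyset$.

1. Let $G=\{x:|x_\ell-y_\ell|\le2\Delta\text{ for all }\ell\in F\}$. If $\hat P(G)=0$, return $y$.
2. If some $\ell\notin F$ satisfies $\hat P(G\cap\{|x_\ell-z|\le2\Delta\})\le(1-\beta)\hat P(G)$ for all integers $z$, add one such $\ell$ to $F$ and go to step 1.
3. For each $\ell\notin F$, let $m_\ell$ be an integer $z$ violating that inequality, and put
$$g_\ell(z)=\min\{1,\ (|z-m_\ell|-4\Delta)_+/\Delta\}^{p+1}.$$
Start with $U=G$ and an empty list. The *score* of a slab $\{x_\ell=z\}$ with $\ell\notin F$ is $g_\ell(z)\hat P(U\cap\{x_\ell=z\})$. While some score exceeds $\theta$, append a slab of highest score to the list and remove it from $U$.
4. If $y$ lies in a listed slab, add the coordinate of the first such slab to $F$ and go to step 1.
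5. Set $m_\ell=y_\ell$ for $\ell\in F$ and return $m$.

There are at most $d+1$ rounds, each polynomial in $d$ and $|S_0|$.

Call $S_0$ *representative* if $|\hat P_i(E)-w_iD_i(E)|\le\tau$ for every $i$ and every intersection $E$ of at most $N=3\Delta^{p+1}$ sets of the form $\{x_\ell\in I\}$ or $\{x_\ell\notin I\}$, with $I$ an interval. These intersections cut out at most $(dn)^{O(N)}$ subsets of $n\ge2$ points. By the Vapnik–Chervonenkis inequality, a sample of size at least $(k\Delta)^C\log(d/\delta)$ is representative with probability at least $1-\delta$. We fix a representative $S_0$ for the rest of the section.

A list trivially has at most $1/\theta\le\Delta^{p+1}$ slabs. Hence the sets $U\cap\{x_\ell=z\}$ are covered by this definition when $|F|\le\Delta^p$. We first prove a sharper bound on the length.

**Lemma 2.1** *If $|F|\le\Delta^p$, the list in step 3 has at most $Ck^a\Delta$ slabs.*

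*Proof.* We may assume that some coordinate lies outside $F$. Define
$$\gamma_j=\max_{\ell\notin F}g_\ell(\nu_{j\ell}),\qquad \Phi=\sum_j\gamma_j\hat P_j(U).$$
The function $g_\ell^{\,b}$ is $1/\Delta$-Lipschitz and at most 1, so
$$g_\ell(z)\le2^p\big(g_\ell(z')+\min\{1,|z-z'|/\Delta\}^{p+1}\big).$$
Let $\xi_j=Aw_j\Delta^{-p-1}+\tau$, so that $\sum_j\xi_j=2^{-p-1}\theta$. For a slab, write $M_j=\hat P_j(U\cap\{x_\ell=z\})$. By (2), $\min\{1,|z-\nu_{j\ell}|/\Delta\}^{p+1}M_j\le\xi_j$. Therefore
$$g_\ell(z)M_j\le2^p\big(g_\ell(\nu_{j\ell})M_j+\xi_j\big),\qquad g_\ell(\nu_{j\ell})M_j\le2^p\big(g_\ell(z)M_j+\xi_j\big).\tag{3}$$
Summing the first inequality over $j$ shows that removing a slab of score $s>\theta$ lowers $\Phi$ by at least $2^{-p-1}s$.

Now suppose that all scores are at most $v$, where $v\ge\theta$. Given $j$, take the coordinate $\ell$ that attains $\gamma_j$. The second inequality in (3) gives $\gamma_jM_j\le2^{p+1}v$ for every $z$. Use this for $|z-\nu_{j\ell}|\le\rho$, and use (2) for the remaining values. For every $\rho\ge1$ we get
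$$\Phi\le\sum_j\big(3\rho\,2^{p+1}v+Aw_j\rho^{-p}+\tau\big)\le C(k\rho v+\rho^{-p}).$$
If $kv\le1$, the choice $\rho=(kv)^{-b}$ yields $\Phi\le C(kv)^a$. If $kv>1$, the same bound follows from $\Phi\le1$.

Scores never increase. Thus at most $Ck^av^{-b}$ slabs are chosen with score in $(v/2,v]$. Summing over $v=2\theta,4\theta,\dots$ gives at most $Ck^a\theta^{-b}\le Ck^a\Delta$ slabs. ■

The next difficulty is adaptivity. Learning that $y$ avoids a slab changes the law of that coordinate, which may be tested again later. We control this effect by weighting the decision tree.

A *state* $u$ is a sequence of pairs $(\ell,y_\ell)$ recording the additions to $F$ up to some moment of some run. It determines $G$ and everything computed in steps 2 and 3. The states form a tree. Call $u$ a *spread state* if step 2 adds a coordinate there, and a *list state* if step 3 is reached. Let $j(u)$ be the number of list states among its proper ancestors.

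The points $y$ that reach $u$ form a product set. They have the recorded values on $F$, and they satisfy $y_\ell\notin E_{u\ell}$ for $\ell\notin F$. Here $E_{u\ell}$ collects the values of the slabs in coordinate $\ell$ that preceded the chosen slab in earlier lists.

Fix a component $i$ and take probabilities over $y\sim D_i$. Let $\pi_u$ be the probability of the recorded values, and define
$$h_{u\ell}=\Pr[y_\ell\in E_{u\ell}],\qquad \phi_{u\ell}=\prod_{\ell'\notin F\cup\{\ell\}}(1-h_{u\ell'}),\qquad W_u=\pi_u\exp\Big(-b\sum_{\ell\notin F}h_{u\ell}\Big).$$
For every $\ell\notin F$ and every set $B$ of integers,
$$\pi_u\phi_{u\ell}^{\,b}\le eW_u,\qquad \Pr[y\text{ reaches }u,\ y_\ell\in B]\le\pi_u\phi_{u\ell}\Pr[y_\ell\in B]\le eW_u\Pr[y_\ell\in B].\tag{4}$$

**Lemma 2.2** *For any family of states in which none is an ancestor of another, $\sum_uW_u\Gamma^{-j(u)}\le1$.*

*Proof.* The root has weight 1. It suffices to show that the children of $u$ have total weight at most $W_u$ if $u$ is a spread state, and at most $\Gamma W_u$ if it is a list state.

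If a spread state adds $\ell$, its children have total weight $W_u(1-h_{u\ell})e^{bh_{u\ell}}\le W_u$.

At a list state, let $q_s$ be the probability of the $s$th slab, or $0$ if its value is already excluded. Passing to the child of that slab multiplies $\pi_u$ by $q_s$. It adds $q_1+\dots+q_{s-1}$ to $\sum_\ell h_{u\ell}$, and then removes the term of the newly trusted coordinate, which is at most $1-q_s$. The children therefore have total weight at most
$$eW_u\sum_sq_se^{-b(q_1+\dots+q_s)}\le eW_u\int_0^\infty e^{-bx}\,dx=\Gamma W_u.\qquad■$$

**Theorem 2.3** *Let $S_0$ be representative, and put $\kappa_i=\max\{1,1/(kw_i)\}$. An independent point $y\sim D_i$ satisfies*
$$\Pr\big[\|m(y)-\mu_i\|_\infty>7\Delta\big]\le C\kappa_i\,k^a\Delta^{-p}.$$
*Consequently, for a point drawn from the mixture, the failure probability is at most $Ck^a\Delta^{-p}$.*

*Proof.* The second statement follows from the first because $\sum_iw_i\kappa_i\le2$. Write $\kappa=\kappa_i$ and
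$$T=\beta^{-1}\ln(4/w_i),\qquad J=\ln(4/w_i)/\ln(1/\beta).$$
Since $1/w_i\le k\kappa$, the definition of $\beta$ gives $T+1\le C(k\kappa)^a$. It also gives $J\le C+b\ln\kappa/\ln\Gamma$, so $\Gamma^J\le C\kappa^b$. We may assume
$$(T+1)A\Delta^{-p}\le\tfrac12\qquad\text{and}\qquad\tau\le w_i/4,$$
since otherwise $\kappa k^a\Delta^{-p}\ge c$ and the claim is trivial. In particular $T+1\le\Delta^p$.

Call a state *sound* if every recorded value is within $\Delta$ of the corresponding $\nu_{i\ell}$. At a sound state with $|F|\le T+1$, (2) gives $D_i(G)\ge1/2$, and hence $\hat P(G)\ge w_i/4$.

On the other hand, step 2 multiplies $\hat P(G)$ by at most $1-\beta$. Step 4 multiplies it by at most $\beta\le1-\beta$, because a listed value is more than $4\Delta$ from $m_\ell$. Such a state therefore has $|F|\le T$ and $j(u)\le J$. Ancestors of sound states are sound, so by induction these conclusions hold at every sound state.

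Apply Lemma 2.2 to the sound states of each depth, and then to the sound list states with each value of $j(u)$. This gives
$$\sum_{u\text{ sound}}W_u\le(T+1)\Gamma^J\le Ck^a\kappa,\qquad\sum_{u\text{ sound list state}}W_u\le2\Gamma^J\le C\kappa^b.\tag{5}$$
The algorithm never halts in step 1 at a sound state. Thus $\|m(y)-\nu_i\|_\infty\le6\Delta$, which suffices, unless one of the following three events occurs.

*The run moves from a sound spread state to an unsound state.* By (2) and (4), this happens at $u$ with probability at most $eW_uA\Delta^{-p}$.

*The run moves from a sound list state to an unsound state.* Then $y$ lies in a listed slab whose value is more than $\Delta$ from $\nu_{i\ell}$. By Lemma 2.1, (2) and (4), this happens at $u$ with probability at most $CW_uk^a\Delta^{-p}$.

*The run halts at a sound list state $u$ with $|m_\ell-\nu_{i\ell}|>6\Delta$ for some $\ell\notin F$.* Fix one such $\ell$ for $u$. Let $Z_{\ell'}$ be the set of listed values in coordinate $\ell'$, and put
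$$Q=\prod_{\ell'\notin F\cup\{\ell\}}\Pr[y_{\ell'}\notin Z_{\ell'}].$$
If $Q=0$, halting at $u$ has probability zero, so assume $Q>0$.

Let $z\notin Z_\ell$ satisfy $|z-\nu_{i\ell}|\le\Delta$. Then $g_\ell(z)=1$, so the final set $U$ has $\hat P(U\cap\{x_\ell=z\})\le\theta$. By independence of the coordinates,
$$w_i\,D_i(G)\,Q\,\Pr[y_\ell=z]\le\theta+\tau\le2\theta .$$
Hence $\Pr[y_\ell=z]\le\sigma:=4\theta/(w_iQ)$. By (2), for every $\rho\ge1$,
$$\Pr[y_\ell\notin Z_\ell]\le A\Delta^{-p}+3\rho\sigma+A\rho^{-p}.$$
Take $\rho=\sigma^{-b}$ if $\sigma\le1$, and use the trivial bound otherwise. In both cases
$$\Pr[y_\ell\notin Z_\ell]\le A\Delta^{-p}+C\sigma^a\le C\Delta^{-p}(w_iQ)^{-a}.$$
For the run to halt at $u$, the coordinates outside $F\cup\{\ell\}$ must avoid both the earlier exclusions and the present list. This has probability at most $\min\{\phi_{u\ell},Q\}\le\phi_{u\ell}^{\,b}Q^a$. By (4), the probability of halting at $u$ is at most
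$$\pi_u\phi_{u\ell}^{\,b}Q^a\cdot C\Delta^{-p}(w_iQ)^{-a}\le CW_u(k\kappa)^a\Delta^{-p}.$$

Summing over $u$ by (5), each of the three events has probability at most $C\kappa k^a\Delta^{-p}$. ■

## 3. Algorithm for learning mixtures

Theorem 2.3 tells apart components whose centers are far in $L_\infty$. For the remaining pairs, we wrap each coordinate around a circle whose circumference is a constant multiple of $\Delta$. The resulting features are bounded and have polynomially small variance. For such features a constant separation is enough, as the next lemma states. It is proved in Appendix A. Put $K=k/\varepsilon$.

**Lemma 3.1** *For each $\gamma\in(0,1]$ there are constants $L,C$ and a polynomial-time algorithm with the following property. Consider a mixture of $k$ product distributions on $[-1,1]^d$, with means $v_1,\dots,v_k$ and all coordinate variances at most $K^{-\gamma}/2$. Given independent samples $S_0,S_1$, each of size at least $d(K\log(d/\delta))^C$, the algorithm outputs a graph on $S_1$. With probability at least $1-\delta$, there is an exceptional set of at most $2\varepsilon|S_1|$ points outside which:*

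- *any two points with the same label are adjacent;*
- *two points with labels $i,j$ are non-adjacent whenever $\|v_i-v_j\|_2\ge2L$.*

Let $C_0=C_0(p)$ be sufficiently large, and set
$$\Delta=\lceil C_0k^b\varepsilon^{-1/p}\rceil,\qquad\omega=\frac1{28\Delta},\qquad\gamma=b\min\{1,p/2\}.$$
We write $\cos\omega x$ and $\sin\omega x$ for the coordinatewise images of an unrounded point $x$.

**Algorithm 2**

*Input:* A sample of $n$ points, and the parameters $k,\varepsilon$.

*Output:* A clustering into $k$ groups.

*Description:*

1. Let $S_0$ be the first $\lfloor\varepsilon n\rfloor$ points and $S_1$ the rest.
2. Compute $m(y)$ for each $y\in S_1$ by Algorithm 1.
3. Run the algorithm of Lemma 3.1 on the images $\cos\omega x$, and again on the images $\sin\omega x$.
4. Join $x,y\in S_1$ if they are adjacent in both graphs and $\|m(x)-m(y)\|_\infty\le14\Delta$.
5. While this graph has an induced path on three vertices, delete all three. What remains is a disjoint union of cliques.
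6. Take the $k$ largest cliques as the groups, with empty groups if there are fewer. Place all other points arbitrarily.

Step 5 is the usual greedy approximation for cluster vertex deletion.

### 3.1. Algorithm analysis

**The embedding.** We check that Lemma 3.1 applies to the pairs left unresolved by step 2.

**Lemma 3.2** *Under each $D_i$, the coordinates of $\cos\omega x$ and $\sin\omega x$ have variance at most $K^{-\gamma}/2$. If $\|\mu_i-\mu_j\|_\infty\le28\Delta$, then for at least one of the two maps, the means of the images of $D_i$ and $D_j$ are at least $\|\mu_i-\mu_j\|_2/(125\Delta)$ apart.*

*Proof.* Let $Z=x_\ell-\mu_{i\ell}$. Split at $|Z|=\sqrt\Delta$ and use $\Delta\ge C_0K^b$ to obtain
$$\mathbf E\min\{4,\omega^2Z^2\}\le\Delta^{-1}+4\Delta^{-p/2}\le K^{-\gamma}/2.$$
The left side bounds both variances. It also shows that $r_{i\ell}:=\mathbf E\cos\omega Z\ge1/2$.

By symmetry of $Z$, the planar vector $\mathbf E(\cos\omega x_\ell,\sin\omega x_\ell)$ has length $r_{i\ell}$ and angle $\omega\mu_{i\ell}$. Two planar vectors with lengths $r,r'\ge1/2$, at an angle $\varphi\le1$, have squared distance
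$$(r-r')^2+4rr'\sin^2(\varphi/2)\ge\varphi^2/\pi^2.$$
Summing over $\ell$, the two squared distances between means total at least $\omega^2\|\mu_i-\mu_j\|_2^2/\pi^2$. The claim follows since $28\sqrt2\,\pi<125$. ■

**The final clustering.** We can now prove the main theorem.

**Theorem 3.3** *For every $p>0$ there are a constant $C$ and an algorithm with the following property. Consider a mixture, with arbitrary weights, of $k$ distributions from $\mathcal F_p(R)$ whose centers satisfy*
$$\|\mu_i-\mu_j\|_2\ge C\,R\,k^{1/(p+1)}\varepsilon^{-1/p}\qquad(i\ne j).$$
*Given $R,k,\varepsilon$ and $n\ge d\,(k\log(d/\delta)/\varepsilon)^C$ sample points, the algorithm runs in time $n^C$. With probability at least $1-\delta$, its clustering has error at most $\varepsilon$.*

*Proof.* We show that if $R=1$ and the separation is at least $250L\Delta$, Algorithm 2 has error at most $25\varepsilon$ with probability at least $1-4\delta$. Rescaling $\varepsilon$ and $\delta$ then proves the theorem, since every step takes polynomial time.

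With probability at least $1-\delta$, $S_0$ is representative. Given such an $S_0$, Theorem 2.3 and the choice of $C_0$ show that each $y\in S_1$ independently has probability at most $\varepsilon$ that $m(y)$ is more than $7\Delta$ from its center in $L_\infty$. By a Chernoff bound, with probability at least $1-\delta$ there are at most $2\varepsilon n$ such points. Let $B$ consist of these points and the exceptional sets of the two runs in step 3. With probability at least $1-4\delta$, we have $|B|\le6\varepsilon n$.

Call the points of $S_1\setminus B$ *good*. Two good points with the same label are joined in step 4. Suppose that two good points with labels $i\ne j$ pass the test on $m$. Then $\|\mu_i-\mu_j\|_\infty\le28\Delta$. By Lemmas 3.2 and 3.1, they are non-adjacent in one of the two graphs. Thus good points are joined exactly when their labels agree.

It follows that every triple deleted in step 5 contains a point of $B$. At least $|S_1|-3|B|$ good points survive, and they occupy at most $k$ cliques. The $k$ largest cliques therefore contain at least $|S_1|-3|B|$ points, of which at least $|S_1|-4|B|$ are good. These good points are grouped exactly by label. The number of mistakes is at most $|S_0|+4|B|\le25\varepsilon n$. ■

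## 4. Minimal separation results

Fix a symmetric unimodal density $f$ with $c\le f(x)(1+|x|)^{p+1}\le C$. One example is Student's density with $p$ degrees of freedom, which is the Cauchy density when $p=1$. Translates of $f^{\otimes d}$ lie in $\mathcal F_p(R)$ for a constant $R$. The *Bayes error* is the least probability of mislabeling a point when the mixture is known.

**Theorem 4.1** *Let $d\ge k$ and $\Delta\ge2k^b$, and let the components be translates of $f^{\otimes d}$.*

1. *Put weight $1/2$ at center $0$, and divide the rest equally among $\Delta\mathbf e_1,\dots,\Delta\mathbf e_{k-1}$. The Bayes error is at least $ck^a\Delta^{-p}$.*
2. *Put equal weights at $\Delta\mathbf e_1,\dots,\Delta\mathbf e_k$. The Bayes error is at least $ck\Delta^{-p-1}$.*

*Proof.* Write $\Lambda(x)=f(x-\Delta)/f(x)$.

For the first claim, let $P_0$ be the density of the component at the origin and $P_1$ the average of the other densities. Deciding between these two alternatives already incurs error $\frac12\int\min\{P_0,P_1\}$, and
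$$\frac{P_1(x)}{P_0(x)}=\frac1{k-1}\sum_{j<k}\Lambda(x_j).$$
Put $r=\Delta k^{-b}/2$, so that $1\le r\le\Delta/2$. If $|x_j-\Delta|\le r$ for some $j<k$, then $\Lambda(x_j)\ge c(\Delta/r)^{p+1}\ge ck$, and hence $P_1(x)\ge cP_0(x)$. Under $P_0$, this event has probability at least $c\min\{1,kr\Delta^{-p-1}\}\ge ck^a\Delta^{-p}$.

For the second claim, the posterior probability of label $j$ is proportional to $\Lambda(x_j)$. We have $\Lambda\le C\Delta^{p+1}$ everywhere, and $\Lambda\ge c\Delta^{p+1}$ on $I=[\Delta-1,\Delta+1]$. If two of the first $k$ coordinates lie in $I$, every guess is therefore wrong with conditional probability at least $c$. Under $D_i$, coordinate $i$ lies in $I$ with probability at least $c$. Independently, one of the other $k-1$ does so with probability at least $ck\Delta^{-p-1}$. ■

For $\varepsilon$ below a constant, the first example has Bayes error at least $2\varepsilon$ at separation $ck^{1/(p+1)}\varepsilon^{-1/p}$. The freedom to rename groups does not help. Given the points, the labels are independent, and under any fixed renaming each point is mislabeled with at least its conditional Bayes probability. Hoeffding's inequality and a union bound over the $k!$ renamings show that every clustering algorithm has error above $\varepsilon$ with high probability once $n\gg\varepsilon^{-2}k\log k$.

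Thus (1) is optimal up to its constant. The second example shows that the power of $k$ is necessary even for equal weights.

## 5. Conclusions and Open Problems

For $\mathcal F_p(R)$, the separation needed for error $\varepsilon$ is $\Theta(Rk^{1/(p+1)}\varepsilon^{-1/p})$. The order is the same for a classifier that knows the mixture and for a polynomial-time algorithm that sees only unlabeled points.

For equal weights, our bounds match in $k$ but not in $\varepsilon$, and the joint threshold remains open. It would also be useful to reach (1) with a polynomial of small degree and a sample nearly linear in $k$ as well as $d$.

## A. Bounded Features: Proof of Lemma 3.1

Notation in this appendix is local, and constants depend only on $\gamma$. Recall that $K=k/\varepsilon\ge4$. Put
$$q=\tfrac12K^{-\gamma},\quad\eta=\frac{\varepsilon}{120K},\quad w_*=\frac\eta k=\frac1{120K^2},\quad t=\lceil19/\gamma\rceil,\quad L=\sqrt{5\,t!}+4t+4 .$$
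Then $(2q)^t\le K^{-19}\le w_*^2/2$. Call component $i$ *large* if $w_i\ge w_*$. Call two components *far* if $\|v_i-v_j\|_2\ge L$.

We will filter pairs of points using polynomials of degree $t$. To keep the sample nearly linear in $d$, we first restrict the directions that need to be tested.

**Lemma A.1** *From $S_0$ one can compute in polynomial time a set $\mathcal A$ of at most $2d$ unit vectors such that the following holds with probability at least $1-\delta/3$. For each far pair of large components, there is a unit vector $u_{ij}=-u_{ji}$ with $\langle u_{ij},v_i-v_j\rangle\ge L-4$. It is a linear combination of $\mathcal A$ whose coefficients have $L_1$ norm at most $K^9$.*

*Proof.* Let $\zeta=w_*/56$. Write $\Sigma=I+\mathbf E\,xx^\top=M+\Lambda$, where $M=\sum_iw_iv_iv_i^\top$ and $\Lambda$ is diagonal with entries in $[1,2]$. Let $\hat\Sigma$ be the empirical version of $\Sigma$ on $S_0$. The matrices $\Sigma^{-1/2}(I+xx^\top)\Sigma^{-1/2}$ are positive semidefinite, with mean $I$ and norm at most $d+1$. By the matrix Chernoff bound, with probability at least $1-\delta/3$,
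$$(1-\zeta)\Sigma\preceq\hat\Sigma\preceq(1+\zeta)\Sigma .$$
In particular $\|\hat\Sigma^{-1}-\Sigma^{-1}\|\le2\zeta$.

As in classical factor analysis, we estimate $\Lambda$ from the diagonal of the inverse. Let $\hat\Lambda$ be diagonal, with entries $1/(\hat\Sigma^{-1})_{\ell\ell}$ clipped to $[1,2]$. The matrix $\Lambda^{-1}-\Sigma^{-1}=\Lambda^{-1}M\Sigma^{-1}$ lies between $0$ and $I$ and has rank at most $k$. So the set $H$ of coordinates where its diagonal exceeds $\zeta$ has size at most $k/\zeta$.

The error $|\hat\Lambda_{\ell\ell}-\Lambda_{\ell\ell}|$ is at most $12\zeta$ outside $H$ and at most 1 on $H$. With $I_H$ the coordinate projection onto $H$, we get
$$(1-\zeta)M-14\zeta I-I_H\ \preceq\ \hat\Sigma-\hat\Lambda\ \preceq\ (1+\zeta)M+14\zeta I+I_H.\tag{6}$$
Let $V$ be spanned by the eigenvectors of $\hat\Sigma-\hat\Lambda$ with eigenvalue above $14\zeta$. The upper bound in (6) gives $\dim V\le k+|H|\le82^2K^3$. Let $\mathcal A$ consist of an orthonormal basis of $V$ and the $d$ coordinate vectors.

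Let $P$ project onto $V^\perp$. For a large component $i$, the lower bound in (6) gives
$$(Pv_i)(Pv_i)^\top\preceq\frac2{w_*}\big(28\zeta I+PI_HP\big)=XX^\top,\qquad X=\sqrt{2/w_*}\,\big[\sqrt{28\zeta}\,I\ \ \ PI_H\big].$$
Hence $Pv_i$ is the image under $X$ of a vector of norm at most 1. That is, $Pv_i=\rho_i+P\alpha_i$, where $\|\rho_i\|_2\le1$ and $\alpha_i$ is supported on $H$ with $\|\alpha_i\|_2\le\sqrt{2/w_*}\le16K$. In particular $v_i-\rho_i\in\alpha_i+V$.

For a far pair, put $v=(v_i-\rho_i)-(v_j-\rho_j)$ and $u_{ij}=v/\|v\|_2$. Then $\|v\|_2\ge L-2\ge1$, and $\langle u_{ij},v_i-v_j\rangle\ge\|v\|_2-2\ge L-4$. Moreover, $u_{ij}$ is the sum of a vector supported on $H$ of norm at most $32K$ and a vector in $V$ of norm at most $1+32K$. Its coefficients thus have $L_1$ norm at most $82K^{3/2}\cdot65K\le K^9$. ■

Fix such an $\mathcal A$ and such vectors $u_{ij}$. They are independent of $S_1$. Define
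$$\Psi_u(z)=\sum_{|T|=t}\ \prod_{\ell\in T}u_\ell z_\ell,$$
where $T$ ranges over sets of coordinates.

**Lemma A.2** *If $\|u\|_2=1$, $\|z\|_\infty\le2$ and $\langle u,z\rangle\ge\sqrt{5\,t!}$, then $\Psi_u(z)\ge1$.*

*Proof.* Let $s_r=\sum_\ell(u_\ell z_\ell)^r$. Then $s_1\ge2$, and $|s_r|\le s_2^{r/2}\le2^r$ for $r\ge2$. Newton's identities give
$$t!\,\Psi_u(z)=\sum_{\pi}\operatorname{sgn}(\pi)\prod_{\text{cycles }O\text{ of }\pi}s_{|O|},$$
summed over permutations of $t$ elements. The identity contributes $s_1^t$. Every other permutation has at most $t-2$ fixed points and contributes at most $4s_1^{t-2}$ in absolute value. So $t!\,\Psi_u(z)\ge s_1^{t-2}(s_1^2-4\,t!)\ge t!$. ■

**The test polynomials.** For $\mathbf f=(f^1,\dots,f^t)\in\mathcal A^t$, define
$$\psi_{\mathbf f}(z)=\frac1{t!}\sum_{\ell_1,\dots,\ell_t\text{ distinct}}\ \prod_{s=1}^tf^s_{\ell_s}z_{\ell_s}.$$
This polynomial is multilinear and homogeneous of degree $t$. By Cauchy–Schwarz, its coefficient vector has norm at most 1. Let $Y$ be the Gram matrix of these coefficient vectors, and let $\psi(z)$ be the vector of all the $\psi_{\mathbf f}(z)$. Put
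$$\mathcal Q=\Big\{Q\succeq0:\ \operatorname{tr}(QY)\le1,\ \sum_{\mathbf f,\mathbf f'}|Q_{\mathbf f\mathbf f'}|\le K^{18t}\Big\},\qquad s_Q(z)=\psi(z)^\top Q\,\psi(z).$$
Each $s_Q$ is even and nonnegative.

Expanding $u_{ij}$ over $\mathcal A$ writes $\Psi_{u_{ij}}=\langle\xi,\psi\rangle$ with $\|\xi\|_1\le K^{9t}$. The coefficient vector of $\Psi_{u_{ij}}$ has norm at most 1, so $\xi^\top Y\xi\le1$. Thus $\Psi_{u_{ij}}^2=s_Q$ for $Q=\xi\xi^\top\in\mathcal Q$.

Let $n=|S_1|$, and let $\operatorname{avg}$ denote the average over unordered pairs $\{x,y\}$ from $S_1$. Call a pair *pure* if its labels agree.

**Lemma A.3** *With probability at least $1-\delta/3$, every $Q\in\mathcal Q$ satisfies $\operatorname{avg}\big[\mathbf 1_{\rm pure}\,s_Q(x-y)\big]\le w_*^2$.*

*Proof.* Given a common label, $z=x-y$ has independent symmetric coordinates of variance at most $2q$. Distinct multilinear monomials are then orthogonal, so
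$$\mathbf E\big[\mathbf 1_{\rm pure}\,s_Q(z)\big]\le(2q)^t\operatorname{tr}(QY)\le w_*^2/2.$$
It remains to show that, for each $h=\mathbf 1_{\rm pure}\,\psi_{\mathbf f}(z)\psi_{\mathbf f'}(z)$, the average of $h$ is within $w_*^2K^{-18t}/2$ of its expectation.

Condition on the common label and on the values $|z_\ell|\le2$. Bonami's inequality for the random signs gives $\|\psi_{\mathbf f}\|_{2r}\le(2r)^{t/2}2^t$. Hence $\|h\|_r\le(8r)^t$ for $r\ge2$.

An average over all pairs is a convex combination of averages over $\lfloor n/2\rfloor$ disjoint pairs, and disjoint pairs are independent. The Marcinkiewicz–Zygmund inequality therefore gives
$$\|\operatorname{avg}h-\mathbf Eh\|_r\le C\sqrt{r/n}\,(8r)^t.$$
Take $r=\lceil\ln(3(2d)^{2t}/\delta)\rceil$. By Markov's inequality and a union bound, with probability at least $1-\delta/3$ all the deviations are at most $e$ times this bound. That suffices when $n\ge(K\log(d/\delta))^C$. ■

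**Algorithm 3**

*Input:* Samples $S_0,S_1$.

*Output:* A graph on $S_1$.

*Description:*

1. Compute $\mathcal A$. Give every pair the weight $W_{xy}=1$, and put $\lambda=\eta/k^2$.
2. Maximize $\operatorname{avg}[W_{xy}s_Q(x-y)]$ over $Q\in\mathcal Q$, to additive accuracy $\lambda$. If the value found is at most $\lambda$, go to step 4.
3. Let $s_{\max}$ be the largest $s_Q(x-y)$ among pairs of positive weight. Multiply each positive $W_{xy}$ by $1-s_Q(x-y)/s_{\max}$, and return to step 2.
4. Call $x,y$ *linked* if $W_{xy}\ge1/2$. Make two points adjacent if at least $n/(4K)$ points are linked to both.

Step 2 is a semidefinite program of size $(2d)^{O(t)}$. Each execution of step 3 sets a new weight to zero. The running time is therefore polynomial.

*Proof of Lemma 3.1.* Assume the conclusions of Lemmas A.1 and A.3. Call a pair *wrong* if it is pure and unlinked, or if it is linked and its components are far. We first bound the fraction of wrong pairs.

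Step 3 lowers $\operatorname{avg}W$ by at least $\lambda/s_{\max}$. By Lemma A.3, pure pairs account for at most $w_*^2/s_{\max}$ of this decrease. Their share is thus at most $w_*^2/\lambda=\eta$, and the total decrease is at most 1. So pure unlinked pairs form at most a $2\eta$ fraction of all pairs.

Call a point $x$ with label $i$ *typical* if $i$ is large and $|\langle u_{ij},x-v_i\rangle|<2t$ whenever $u_{ij}$ is defined. This inner product is a sum of independent centered terms, each bounded by 2, with total variance at most $q$. By Bennett's inequality, its absolute value reaches $2t$ with probability at most $2(eq/(4t))^t\le2q^t$. A point is thus atypical with probability at most $kw_*+2kq^t\le2\eta$. With probability at least $1-\delta/3$, at most $3\eta n$ points are atypical, and they lie in at most a $6\eta$ fraction of pairs.

Typical points $x,y$ from far components $i,j$ satisfy $\langle u_{ij},x-y\rangle\ge L-4-4t=\sqrt{5\,t!}$. By Lemma A.2, $\Psi_{u_{ij}}(x-y)^2\ge1$. At termination, $\operatorname{avg}[W_{xy}\Psi_{u_{ij}}(x-y)^2]\le2\lambda$. Summing over $i,j$, the linked pairs of this kind form at most a $4k^2\lambda=4\eta$ fraction. Altogether, at most a $12\eta$ fraction of pairs are wrong.

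Declare a point exceptional if it lies in at least $n/(10K)$ wrong pairs, or if fewer than $n/K$ points of $S_1$ have its label. There are at most $120K\eta n+kn/K=2\varepsilon n$ such points.

Let $x,y$ be non-exceptional. If their labels agree, the number of points linked to both is at least $n/K-2-n/(5K)\ge n/(4K)$, so they are adjacent. If their means are at least $2L$ apart, every component is far from that of $x$ or that of $y$. Each point linked to both then forms a wrong pair with one of them. There are fewer than $n/(5K)$ such points, so $x$ and $y$ are non-adjacent. ■
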